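# Exact simulation of infinite systems of interacting Wright–Fisher diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial and multilocus models in population genetics couple many Wright–Fisher diffusions through their drifts. We show that the allele frequencies at finitely many sites and times can be simulated *exactly* even when the system has infinitely many sites. We assume finitely many alleles, mutation rates bounded away from zero, and a drift generated by sampling rules whose sample sizes have uniformly bounded moments. This includes the stepping stone model on any countable graph, with bounded rates of migration, non-reversible mutation, recombination and diploid selection. For a fixed horizon and minimal spacing of the observation times, $m$ frequency vectors cost $O(m\,\mathrm{polylog}\,m)$ real-number operations in expectation, whatever the size of the system. When mutation outweighs the branching of ancestral lineages, the same holds for the stationary process. The key idea is to represent each observed population as a Pólya urn on which the rest of the system acts at only logarithmically many draws.

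## 1. Introduction

Exact simulation of a diffusion means drawing from its finite-dimensional distributions in finitely many steps and without approximation error. This paper concerns systems of Wright–Fisher diffusions indexed by a countable set $I$ of *sites*, which may be colonies or loci. The basic example is the stepping stone model (Kimura and Weiss, 1964; Shiga, 1980),

$$dX_i=\Big[\sum_{k}\mu_{ik}(X_k-X_i)+\tfrac12\big(\theta_1(1-X_i)-\theta_2X_i\big)+\sigma X_i(1-X_i)\Big]dt+\sqrt{X_i(1-X_i)}\,dB_i, \tag{1}$$

whose drift terms describe migration, mutation and selection.

Jenkins and Spanò (2017) gave exact algorithms for a single population. They treat the neutral diffusion with parent-independent mutation in any dimension. In one dimension they also treat bridges and general selection, the latter by the retrospective rejection method of Beskos and Roberts (2005). Non-reversible mutation is left open. Sant et al. (2023) allowed the mutation parameters to vanish, and Sant, Jenkins and Ruggiero (2026) found a Dirichlet mixture for the transition function of one multi-allelic locus under genic selection.

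The closest work on interacting populations is that of García-Pareja, Hult and Koski (2021). They simulate finitely many loci coupled by pairwise selection of gradient form. Their cost bound is exponential in the oscillation of the potential, which typically grows with the number of loci. For general multivariate diffusions, Blanchet and Zhang (2020) obtained exact samples at infinite expected cost, and Blanchet, Jin and Liu (2026) at finite expected cost. Both works require finite dimension and uniform ellipticity.

None of these methods applies to (1). Migration makes the Girsanov integrand unbounded at the boundary, and it is in general not a gradient. Moreover, when $I$ is infinite, one coordinate typically depends on infinitely many others after any positive time, so the state cannot be advanced step by step. For spin systems and loss networks, finite windows of an infinite system can be sampled by exploring a finite set of ancestors (Ferrari, Fernández and Garcia, 2002; Anand and Jerrum, 2022). Here a single frequency describes infinitely many individuals, and on an infinite graph their ancestral lineages need not coalesce to a finite number (Angel, Berestycki and Limic, 2012).

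We work with the following class of systems. There are $d\ge2$ *types*, and $\Delta$ is the simplex of probability vectors on $[d]$. A *rule* is a list of sites $i_1,\dots,i_K$, with $K\geq 0$ and repetitions allowed, together with a map $\varphi:[d]^K\to[d]$. To apply it in a configuration $x\in\Delta^I$, draw independent types $c_k\sim x_{i_k}$ and return $\varphi(c_1,\dots,c_K)$. Each site has a distribution $\nu_i$ on rules, and $a_i(x)\in\Delta$ is the law of the type returned by a rule drawn from $\nu_i$. The process $X$ has generator

$$\mathcal L=\sum_{i\in I}\Big[\frac12\sum_{c,c'}x_{ic}(\delta_{cc'}-x_{ic'})\,\partial_{ic}\partial_{ic'}+\sum_c\gamma_{ic}(x)\,\partial_{ic}\Big],\qquad \gamma_i(x)=\frac\theta2\big(a_i(x)-x_i\big), \tag{2}$$

acting on polynomials. We take $\theta\ge1$. This loses nothing, since $\theta$ can be increased by mixing in the rule that returns one sample from site $i$. Consider the conditions:

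- **(A1)** $\sup_i\int K^q\,d\nu_i<\infty$ for every $q\geq1$.
- **(A2)** For some $\delta>0$ and all $i,c$, $\nu_i$ gives mass at least $\delta$ to the rule with $K=0$ that returns $c$.
- **(A3)** $\sup_i\int K\,d\nu_i<1$.

Model (1) satisfies (A1) and (A2) whenever $\sup_i\sum_k\mu_{ik}<\infty$ and $\theta_1,\theta_2>0$, however small. It then satisfies (A3) if $|\sigma|<(\theta_1+\theta_2)/2$. Section 5 gives further examples.

We use the real-number model of computation. Arithmetic operations, comparisons, $\exp$, $\log$, integer parts and memory accesses have unit cost. So do a lookup of an initial value $x_i$ and a uniform, gamma, binomial or Poisson variate (see Devroye, 1986). Drawing a rule from $\nu_i$, or evaluating it, costs $K+1$.

**Theorem 1.** *Assume (A1). Let $X(0)=x\in\Delta^I$, let $F\subset I$ be finite, and let $0=t_0<t_1<\dots<t_p\le T$ have gaps at least $\eta\in(0,1]$. Put $m=p|F|$.*

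*(i) Under (A2), Algorithm 3 returns an exact sample of $(X_i(t_l))_{i\in F,\,1\le l\le p}$. Its cost $\mathcal C$ satisfies*

$$\|\mathcal C\|_{L^q}\le C_q\,m\,(\log(m+1))^{\kappa}\qquad\text{for every }q\ge1 .$$

*Here $\kappa$ is an absolute constant, and $C_q$ depends only on $q,d,\theta,\delta,T,\eta$ and the bounds in (A1). In particular $C_q$ does not depend on $I$ or $x$.*

*(ii) Under (A2) and (A3), the dependence of $C_q$ on $T$ can be replaced by dependence on the bound in (A3). Moreover $X$ has a unique stationary distribution, and (i) also holds for the stationary process.*

*(iii) Without (A2), the algorithm is still exact and halts almost surely, provided that all the requested frequencies are almost surely positive.*

The output has $m$ entries, so the bound is optimal in $m$ up to the logarithmic factor. We build the algorithm in three steps:

1. We represent the requested frequencies as limits of Pólya urns that interact through a sparse set of draws (Section 2).
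2. We run the urns until their limits are located in a small cell (Section 3.1).
3. We find the conditional density of the limits on that cell and sample from it by rejection (Sections 3.2 and 3.3).

Step 1 combines the lines of descent of Griffiths and Li (1983) and Tavaré (1984), on which Jenkins and Spanò also rely, with a branching dual. Locating a sample first and then rejecting within a cell is the strategy of Blanchet and Zhang (2020). The main new ingredient is the density formula in step 3. It holds however the sparse draws depend on the past, so the unobserved sites enter only through the types of finitely many individuals. Their frequencies are never computed.

Section 4 analyses the cost, Section 5 describes the admissible drifts, Section 6 discusses limitations, and the proofs are collected in Section 7. We assume (A1) throughout. The letters $C$ and $c>0$, when used as constants, have the dependences allowed in Theorem 1.

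## 2. Simulating the genealogy of the observed populations

### 2.1 A sampling duality

The following is a version of the dualities of Shiga (1980) and Krone and Neuhauser (1997). For drifts built from rules, see Cordero, Hummel and Schertzer (2022) and Hummel (2026).

**Lemma 1.** *The martingale problem for (2) is well posed, and $X$ is Feller. The types of finitely many individuals sampled from $X(t)$ at given sites can be generated as follows.*

*Start one lineage for each individual and run time backwards. Each pair of lineages at the same site merges at rate 1. A lineage at site $i$ is replaced at rate $\theta/2$: it ends, a rule is drawn from $\nu_i$, and new lineages start at $i_1,\dots,i_K$. Lineages reaching time 0 receive independent types from $x$, and types are passed forwards through the mergers and rules.*

*Under (A3) there is a unique stationary distribution. Samples from it are obtained by continuing until no lineage remains.*

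### 2.2 An urn representation

Call $(t_{l-1},t_l)$ *period* $l$. For the stationary process put $t_0=-\infty$. To each observation $r=(i,l)$, $i\in F$, we attach an urn with balls $n=1,2,\dots$, which represent the lines of descent of the whole population at $(i,t_l)$.

**Balls.** Let $E_{r,k}$ be independent unit exponentials, and put

$$\lambda_k=\frac{k(k-1+\theta)}2,\qquad \tau_{r,n}=\sum_{k>n}\frac{E_{r,k}}{\lambda_k}.$$

Ball $n$ is *born* at time $t_l-\tau_{r,n-1}$. Independently, it is *marked* with probability $\theta/(n-1+\theta)$, as in the urn of Hoppe (1984). A ball born by time $t_{l-1}$ is a *founder*. Any other ball is an *innovation* if it is marked and a *copy* if it is not.

**Lineages.** Each innovation draws a rule from $\nu_i$ and starts the corresponding lineages at its birth time. Lineages are generated one at a time and run backwards. A lineage ends at the first of these events:

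- it is replaced as in Lemma 1, at rate $\theta/2$;
- it merges into a previously generated lineage present at its site, at rate 1 for each;
- while at a site $i\in F$ in period $l$, it merges into a ball of urn $(i,l)$ born before the current time, at rate 1 for each;
- it is *stopped*, on reaching $t_0$ or, if its site is in $F$, any observation time.

*Stage* $j\geq1$ consists of the founders, the balls of each urn $(i,l)$ born by time $t_l-2^{-j}$, and all lineages descending through replacements from the innovations among them. Let $L_r(j)$ be the number of balls of urn $r$ in stage $j$. We generate lineages stage by stage, then by urn and ball, and depth first below each ball. Every stage is finite (Lemma 5 below).

**Types.** Write $s_c(y)=y_1+\dots+y_c$. A founder of urn $(i,l)$ counts as stopped at $(i,t_{l-1})$. Anything stopped at $(i,t_l)$ carries its own uniform variable $U$, said to be *attached* to $(i,l)$, and *reads* the type $\min\{c:U\le s_c(y)\}$. Here $y=x_i$ if $l=0$, and otherwise $y=Y_{(i,l)}$, defined below. A merged lineage takes the type of the object it merged into. Innovations and replaced lineages apply their rules.

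Each urn also carries a vector $Z_r\in\Delta$, whose value after ball $n$ we denote by $Z_r(n)$. After the founders, $Z_r$ is the average of the unit vectors $\mathbf e_c$ of their types, with $\mathrm{Dirichlet}(1,\dots,1)$ weights. A copy draws its type from the current $Z_r$. If ball $n$ is an innovation of type $c$, then

$$Z_r(n)=(1-V_{r,n})Z_r(n-1)+V_{r,n}\mathbf e_c,\qquad V_{r,n}\sim\mathrm{Beta}(1,n-1),\quad V_{r,1}=1,$$

with independent $V_{r,n}$. This is the stick-breaking construction given record indices (Griffiths and Spanò, 2007). Put $Y_r=\lim_nZ_r(n)$. The limit exists, because each coordinate and each partial sum of $Z_r$ changes after ball $n$ by at most

$$R_r(n)=\sum_{k>n,\ k\text{ marked}}V_{r,k},\qquad \mathbb E R_r(n)\le\theta/n. \tag{3}$$

Types are thus defined period by period, and within a period in order of birth.

The *environment* $\mathcal E$ consists of the birth times, marks, lineages, rules and the variables $U$. Some auxiliary variables will be added to it below. It does not include the founders' weights, the $V_{r,n}$ or the draws made by the copies. Let $A_r(n)$ be the vector of type counts among the first $n$ balls of urn $r$.

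**Lemma 2.** *Condition on $\mathcal E$, on all types and limits from earlier periods, and on the types of the balls born so far in the current period. Then the current vectors $Z_r$ of the nonempty urns of this period are independent, and each is Dirichlet with its current counts as parameters. In particular, if ball $n+1$ is a copy, it has type $c$ with conditional probability $A_{rc}(n)/n$.*

**Proposition 1.** *The array $Y=(Y_{(i,l)})$ has the law of $(X_i(t_l))$.*

### 2.3 Simulating the birth times

We shall need balls of very large index, so we cannot afford to generate them one by one. We also need sure bounds on the parts of the system not yet generated. To obtain them we sample all exceptional events in advance, in the spirit of the record breakers of Blanchet, Chen and Dong (2017). *Block* $k\ge0$ of an urn consists of the balls $2^k<n\le2^{k+1}$.

**Proposition 2.** *The birth times, marks and $V_{r,n}$ can be generated on demand in such a way that integers $J\le J'$ with the following properties are known from the outset.*

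*(i) $J$ is $\mathcal E$-measurable, and $\mathbb P(J'>k)\le Cm2^{-k/20}$.*

*(ii) For $k\ge J$, block $k$ of each urn has at most $2\theta\,2^{k/20}$ marked balls.*

*(iii) For $k\ge J'$, both $\tau_{r,2^k}$ and $R_r(2^k)$ are at most $\rho_k:=30\theta\,2^{-k/2}$.*

*(iv) Any sum $\tau_{r,0}-\tau_{r,n}$ can be computed exactly in a number of steps polynomial in $J'+\log n$. Each step is an elementary operation or a rejection loop with success probability at least $1/e$.*

## 3. Simulating the allele frequencies

### 3.1 Locating the limits in a cell

Stage $j$ is *regular* if $2^j\le L_r(j)\le2^{j+2}$ for every $r$, and no lineage of stage $j$ merges into a ball outside stage $j$. This is a property of $\mathcal E$.

Add to $\mathcal E$ an independent uniform variable $U_0$. For each $r$, cut the real line at the points $U_0+4^{-j}\mathbb Z$ and at the variables $U$ of stage $j$ attached to $r$. The *cell* $B_j$ is the set of arrays $y$ such that, for all $r$ and all $c<d$, $s_c(y_r)$ lies in the same interval as $s_c(Y_r)$. In the coordinates $s_c$ it is a box, and it shrinks as $j$ increases. We call $B_j$ *central* if

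$$y_{rc}\ge2^{-j/20}\quad\text{and}\quad\big|A_{rc}(L_r(j))-L_r(j)\,y_{rc}\big|\le2^{11j/20}\qquad\text{for all }y\in B_j,\ r,\ c. \tag{4}$$

Put $N_0=\lceil30\log_2(32\theta dm/\eta)\rceil$ and

$$N=\min\{j\ge N_0\vee J:\ \text{stage $j$ is regular and $B_j$ is central}\}.$$

Let $\mathcal H_j$ be generated by $\mathcal E$, the types of the balls of stage $j$, and $B_j$. Then $N$ is a stopping time for $(\mathcal H_j)$. We can find it without knowing $Y$, because for a regular stage $k\ge J'$,

$$|s_c(Y_r)-s_c(Z_r(L_r(k)))|\le\rho_k. \tag{5}$$

> **Algorithm 1. Locating $Y$.** For $k=N_0\vee J',\ (N_0\vee J')+1,\dots$:
>
> 1. Generate stage $k$ of the environment. If it is not regular, go to the next $k$.
> 2. Assign types to stage $k$, period by period, deciding each reading of a $Y_r$ from (5). If (5) leaves a reading undecided, go to the next $k$.
> 3. If (5) determines $N$ and $B_N$, with $N\le k$, return them. Otherwise go to the next $k$.

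Types assigned in an abandoned attempt are correct and are kept. Section 4 explains how they are stored.

**Proposition 3.** *For $j\ge N_0$, stage $j$ fails to be regular with probability at most $Cm^2j2^{-j}$. Algorithm 1 halts almost surely on the event that all coordinates of $Y$ are positive. Under (A2), the stage $k^*$ at which it halts satisfies $\mathbb P(k^*>k)\le Cm^C2^{-ck}$.*

In particular, almost surely all but finitely many stages are regular.

### 3.2 A density expansion

Condition on $\mathcal H_N$ and write $\alpha_r=A_r(L_r(N))$. By (4), all entries of $\alpha_r$ are positive. For $y\in B_N$ define a *reference system*, with expectation $\mathbb E_y$, as follows:

- the environment and the types of stage $N$ are kept;
- the copies of urn $r$ outside stage $N$ take independent types with law $y_r$;
- the innovations outside stage $N$ apply their rules, with all readings taken from $y$ in place of $Y$.

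For an innovation $v$, let $r(v)$ be its urn, $c(v)$ its type, and $n_v$ the number of balls before it. For regular $j\ge N$ put

$$g(y)=\prod_{r,c}y_{rc}^{\alpha_{rc}-1},\qquad W_j=\prod_{v}\frac{n_v\,y_{r(v)c(v)}}{A_{r(v)c(v)}(n_v)}, \tag{6}$$

where $v$ runs over the innovations in stage $j$ but not in stage $N$. Thus $W_N=1$. Each factor is typically $1+O(n_v^{-1/2})$, and the $n_v$ grow geometrically within each urn. The next lemma also controls the atypical case.

Let $j^+$ be the first regular stage after $j$. Let $\mathcal I$ be the set of innovations in stage $j^+$ but not in stage $N$, and let $\mathcal I'\subset\mathcal I$ consist of those not in stage $j$. For $v\in\mathcal I$, let $D_{vc}$ be the sum of $\mathbf 1\{\text{type}=c\}-y_{r(v)c}$ over the copies that precede $v$ in its urn and lie outside stage $N$. If $\mathcal I\neq\emptyset$, define

$$G=\sum_{v\in\mathcal I}\beta_v\sum_{c=1}^d\Big(e^{D_{vc}/\sqrt{n_v}}+e^{-D_{vc}/\sqrt{n_v}}\Big),\qquad \beta_v\propto n_v^{-1/3}\big(1+2^{j/4-1}\mathbf 1\{v\in\mathcal I'\}\big),\quad\sum_v\beta_v=1. \tag{7}$$

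**Lemma 3.** *For every $y\in B_N$ and every outcome of the reference system, $|W_{j^+}-W_j|\le2e\,2^{-j/4}G$. Moreover $\mathbb E_yG\le2d\,e^{1/8}$.*

Hence $w(y)=\lim_j\mathbb E_yW_j$ exists along the regular stages, uniformly on $B_N$.

**Proposition 4.** *Given $\mathcal H_N$, the array $Y$ has density proportional to $g(y)w(y)$ on $B_N$.*

### 3.3 The exact algorithm

We estimate $w(y)$ from one randomly chosen term of its telescoping series, a device of McLeish (2011) and Rhee and Glynn (2015). Tilting the reference system by $G$ makes the estimator bounded. A bounded estimator gives an acceptance probability directly, as in Blanchet, Jin and Liu (2026).

The tilted law is a finite mixture. In each component, the copies counted by one $D_{vc}$ have the weight of type $c$ multiplied by $e^{\pm1/\sqrt{n_v}}$. The mixture weights and $\mathbb E_yG$ are given by binomial moment generating functions.

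> **Algorithm 2. Estimating $w(y)$.**
>
> 1. Draw $j\ge N$ with probability $\pi_j=(1-2^{-1/4})2^{-(j-N)/4}$, and extend the environment as needed.
> 2. If stage $j$ is not regular, or if $\mathcal I=\emptyset$, return $\widehat W=1$.
> 3. Simulate the reference system up to stage $j^+$ under its law tilted by $G/\mathbb E_yG$.
> 4. Return $\widehat W=1+(W_{j^+}-W_j)\,\mathbb E_y[G]/(\pi_jG)$.

The mean of $\widehat W$ is $1+\sum_{j\text{ regular}}\mathbb E_y[W_{j^+}-W_j]=w(y)$, the sum being over $j\geq N$. By Lemma 3 and the choice of $N_0$,

$$|\widehat W-1|\le80\,d\,2^{-N/4}\le\tfrac12 .$$

Each $y_{rc}$ varies by at most $2\cdot4^{-N}$ on $B_N$. By (4) and regularity, $\log g$ therefore varies by at most $8m2^{-19N/20}\le\log2$. So if $y^*$ is the centre of $B_N$,

$$\frac1{12}\le\frac{g(y)\widehat W}{3g(y^*)}\le1 . \tag{8}$$

> **Algorithm 3. Exact simulation of $(X_i(t_l))$.**
>
> 1. Run Algorithm 1 to obtain $N$ and $B_N$.
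> 2. Draw $y$ uniformly from $B_N$, and run Algorithm 2 to obtain $\widehat W$.
> 3. With probability $g(y)\widehat W/(3g(y^*))$ return $y$. Otherwise go back to line 2.

All proposals use the same environment and the same types of stage $N$. Everything else is drawn afresh.

## 4. Performance of the algorithm

Stage $j$ contains about $2^{j+1}$ balls per urn, but few of them are handled individually. Cut each urn at its innovations and at the ends of the stages. Within each resulting run of copies the types are independent and identically distributed. This holds in the original system given $Z_r$, and in each component of the tilted reference system.

We therefore draw only the multinomial counts of each run. When a lineage merges into a particular copy, we draw that copy's type without replacement from the counts and record it. By *typing* a stage we mean carrying this out and evaluating the quantities needed by Algorithm 1 or 2.

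**Proposition 5.** *There is an absolute constant $\kappa'$ such that generating the environment up to stage $j$, or typing that stage once, costs at most $\mathcal C_j$, where*

$$\|\mathcal C_j\|_{L^q}\le C_q\,m\,(j+\log(m+1))^{\kappa'}\qquad\text{for every }q\geq1 .$$

By Proposition 3 the algorithm typically uses $O(\log(m+1))$ stages, and by (8) it makes at most 12 proposals on average. These facts give the bound in Theorem 1.

## 5. Drifts covered by the algorithm

Each standard evolutionary force contributes a term of the form (rate) × (law of the output of a rule $-\,x_i$).

- *Parent-independent mutation* uses rules with $K=0$.
- *General mutation* and *migration* use rules with $K=1$.
- *Recombination* uses rules with $K=2$, the types being haplotypes.
- *Selection* with fitness $f(x)$ for type $c$ contributes $f(x)x_{ic}(\mathbf e_c-x_i)$. Let $f$ be $\sigma$ times a monomial in $x$. Draw $c_1,c_2\sim x_i$, and use one further individual per factor to produce an event whose probability is the monomial. Return $c_2$ if the event occurs and either $\sigma>0$ and $c_2=c$, or $\sigma<0$ and $c_1=c$. Otherwise return $c_1$. Apply this rule at rate $|\sigma|$.

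Sums of forces correspond to mixtures of rules. Thus (A1) holds if the total rates and the degrees of the fitness polynomials are bounded over $i$. No symmetry, reversibility or gradient structure is needed. Condition (A2) holds if all mutation rates between distinct types are bounded below, since a parent-independent part can then be split off. With migration and mutation alone, (A2) implies (A3).

Taking $|I|=1$ covers the non-reversible mutation left open by Jenkins and Spanò (2017), for finitely many alleles and positive rates. The class also contains every smooth, translation invariant, finite range drift on a lattice that points strictly inwards.

**Proposition 6.** *Suppose that each $\gamma_i$ is one of finitely many $C^\infty$ functions, evaluated at $x_i$ and a finite list of other sites. Suppose also that $\sum_c\gamma_{ic}=0$, and that $\gamma_{ic}(x)>0$ whenever $x_{ic}=0$. Then $\gamma$ has the form (2), with (A1) and (A2).*

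For such a drift, sampling from the $\nu_i$ constructed in the proof requires access to Fourier coefficients of the given functions.

## 6. Discussion

Theorem 1 extends exact simulation from a single Wright–Fisher population, or finitely many coupled by a potential, to countably many populations with general interactions. It has several limitations.

We do not treat bridges. In one dimension, Proposition 6 asks for more smoothness than the $C^1$ selection term allowed by Jenkins and Spanò (2017). Without (A2) we have no bound on the cost, and we do not handle frequencies that vanish with positive probability. Without (A3) our bound on the number of lineages grows exponentially with $T$. Finally, the exponents and $N_0$ were chosen to keep the proofs short. The resulting constants are very large, and we have not implemented the algorithm.

The proof of Proposition 4 uses only that the type of each innovation is determined by the past. It may therefore also be useful for drifts with memory, such as seed banks, and for general type spaces.

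## 7. Proofs

**Proof of Lemma 1.** Each $\gamma_i$ is a uniform limit of polynomials, and $\gamma_{ic}\ge0$ when $x_{ic}=0$. So $\mathcal L$ satisfies the positive maximum principle on the compact space $\Delta^I$, and a solution exists (Ethier and Kurtz, 1986, Theorem 4.5.4).

For a list of sites $i_1,\dots,i_k$ and a map $f:[d]^k\to\{0,1\}$, write $s=(i_1,\dots,i_k;f)$ and

$$H(x,s)=\sum_{c_1,\dots,c_k}f(c_1,\dots,c_k)\prod_{u=1}^kx_{i_uc_u}.$$

Consider the chain $S$ on the countable set of such $s$, with the rates in the lemma. A merger identifies two arguments of $f$, and a replacement substitutes $\varphi$ for one argument. Differentiation shows that $\mathcal L$ acting on $x$ and the generator of $S$ acting on $s$ agree on $H$. The chain does not explode, because by (A1) the expected number of lineages created in finite time is finite.

For any solution $X$, the function $\mathbb EH(X(t),s)$ is a bounded solution of the backward equation of $S$. Such solutions are unique for a nonexplosive chain, so

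$$\mathbb EH(X(t),s)=\mathbb E_sH(x,S_t).$$

This is the sampling statement. It determines the one-dimensional distributions, also for random initial states, and hence gives well-posedness (Ethier and Kurtz, 1986, Theorem 4.4.2). The right side is continuous in $x$, which gives the Feller property. Under (A3) the expected number of lineages tends to zero. The right side then converges, uniformly in $x$, to a limit independent of $x$. This proves the last assertion. ∎

**Proof of Lemma 2.** Fix $\mathcal E$ and induct over the births in a period. Only finitely many occur before any time $t<t_l$. A zero Dirichlet parameter stands for a zero coordinate.

The claim holds after the founders, by aggregation of Dirichlet weights. Observing a copy of type $c$ changes $\mathrm{Dirichlet}(A)$ to $\mathrm{Dirichlet}(A+\mathbf e_c)$. The type $c$ of an innovation is a function of the conditioning variables, so it reveals nothing. Finally, if $Z\sim\mathrm{Dirichlet}(A)$ and $V\sim\mathrm{Beta}(1,\sum_cA_c)$ are independent, then $(1-V)Z+V\mathbf e_c\sim\mathrm{Dirichlet}(A+\mathbf e_c)$. ∎

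We shall twice approximate the urn system, using the next lemma.

**Lemma 4.** *The following holds conditionally on almost every $\mathcal E$. Consider modified systems indexed by $k$, driven by the same $U$, $V$, founders' weights and uniform variables for the copies, in which only marked balls can be innovations. Suppose that:*

*(a) for each $j$ and all large $k$, the balls and lineages of stage $j$ have the same statuses, rules, mergers and stopping points as in the original system;*

*(b) system $k$ takes its readings from vectors $Y^k_r$ such that $Y_r^k-Z^k_r(n_k)\to0$ in probability, for some $n_k\to\infty$ (possibly $n_k=\infty$).*

*Then $Y^k\to Y$ in probability, and each ball has its original type with probability tending to one.*

*Proof.* Induct over the periods. The type of a given ball depends on finitely many balls, each born earlier, and on finitely many readings from earlier periods. A variable $U$ attached to $r$ is independent of $Y_r$, so almost surely no reading is a tie. The types therefore agree with probability tending to one, and so do $Z_r^k(n)$ and $Z_r(n)$ for each fixed large $n$. By (3) and (b), $|Y^k_{rc}-Y_{rc}|\le2R_r(n)+o_{\mathbb P}(1)$. Now let $n\to\infty$. ∎

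**Proof of Proposition 1.** Let $X^k$ evolve as $X$, except that at each $t_l$, $l\geq1$, every $X^k_i$ with $i\in F$ is replaced by the empirical distribution of $k$ independent samples from it. Let $Y^k$ be the array of these empirical distributions. Each replacement moves the state by $O_{\mathbb P}(k^{-1/2})$. By the Feller property, $Y^k$ converges in law to $(X_i(t_l))$.

Apply Lemma 1 period by period, starting with the last. It shows that $Y^k$ is generated by the dual in which $k$ *main* lineages start at each observation, and every lineage reaching an earlier observation draws its type from the corresponding $Y^k_r$.

Let main lineages survive their mergers with other lineages. The main lineages of one observation then form an autonomous death process. When $n$ remain, one leaves at rate $\lambda_n$. It leaves by replacement with probability $\theta/(n-1+\theta)$, and otherwise by merging into a uniformly chosen remaining one. By exchangeability we may give it the number $n$.

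Given these death processes, the other lineages evolve at the rates of Section 2.2. The order of generation only decides which of two merging lineages keeps its name, so it does not affect the law of the types. We use the order of the original system.

Thus $Y^k$ is the array of empirical distributions in the urn system that has only the balls $1,\dots,k$, has their births delayed by $\tau_{r,k}$, and takes its readings from $Y^k$. Here Lemma 2, which applies equally to this system, lets us replace copying from a uniform earlier ball by drawing from $Z_r$. It also gives $\mathbb E(Y^k_{rc}-Z^k_{rc}(k))^2\le1/(4k)$, conditionally on the environment. This is condition (b) of Lemma 4.

For condition (a), give each lineage the same rule and clocks in all systems, with the clocks run from its starting time. Stage $j$ has finitely many lineages, and only finitely many balls of its period are born before any one of them starts. Its structure is therefore decided by finitely many inequalities between times, which are almost surely strict. Since $\tau_{r,k}\to0$, they persist for large $k$. Hence $Y^k\to Y$ in probability. ∎

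**Proof of Proposition 2.** *Flags.* Let $\xi\ge0$ have mean $\mu$, and let $0<\omega\le1$. *Flag* $\xi$ with probability $f=1-e^{-\omega}$; we call $\omega$ its weight. If $\xi$ is flagged, draw $\xi^*$ from the size-biased law, and if $\xi^*>\mu/f$, set $\xi=\xi^*$ with probability $\mu/(f\xi^*)$. In all other cases draw $\xi$ conditionally on $\xi\le\mu/f$. By Markov's inequality, rejection sampling for this succeeds with probability at least $1-f\ge1/e$.

The resulting law agrees with that of $\xi$ above $\mu/f$, and hence everywhere. An unflagged variable is at most $2\mu/\omega$. The flags do not depend on $\mu$. So a family of flags with summable weights can be drawn at the outset, as the support of a finite Poisson process. We apply this to Poisson, gamma and beta variables, whose size-biased laws are explicit.

*Marks.* Ball 1 is always marked. For the others take a Poisson process of intensity $\theta\,du/u$ on $[1,\infty)$. It charges $[n,n+1)$ with probability $1-(n/(n+1))^\theta\ge\theta/(n+\theta)$, so thinning gives the mark of ball $n+1$. The number of points belonging to block $k$ is Poisson with mean $\theta\log2$. Flag it with weight $2^{-k/20}$, and let $J$ be the least nonnegative integer exceeding every $k$ flagged in this way in any urn. This gives (ii).

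*The variables $V$.* In block $k$, flag with weight $2^{-k/10}$ the $V$ of each of the first $\lfloor2\theta2^{k/20}\rfloor$ marked balls. Each has mean at most $2^{-k}$. In a block without flags the $V$'s therefore sum to at most $4\theta2^{-17k/20}$.

*Holding times.* Draw $E_{r,1}$ directly. In block $k$ put $\Lambda=\lambda_{2^{k+1}}\ge2^{2k+1}$ and $z_n=1-\lambda_n/\Lambda\in[0,3/4]$. An exponential variable of rate $\lambda_n$ is a geometric sum of exponentials of rate $\Lambda$, and a geometric variable is compound Poisson. Thus we may take

$$\frac{E_{r,n}}{\lambda_n}=\frac1\Lambda\,\mathrm{Gamma}\Big(1+\sum_{h\ge1}hP_{n,h}\Big),\qquad P_{n,h}\sim\mathrm{Poisson}(z_n^h/h)\ \text{independent}.$$

Let $P_h$ be the sum of $P_{n,h}$ over the block. The block sum is $\mathrm{Gamma}(S)/\Lambda$, where $S=2^k+\sum_hhP_h$. Flag $P_h$ with weight $2^{-k/20}(7/8)^h$, and flag the gamma variable with weight $2^{-k/20}$.

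An unflagged $P_h$ satisfies $hP_h\le2\cdot2^{21k/20}(6/7)^h$, so it vanishes for $h>C(k+1)$. In a block without flags, $S\le13\cdot2^{21k/20}$ and the block sum is at most $13\cdot2^{-9k/10}$.

Let $J'$ be the least nonnegative integer exceeding $k$ for every flag in a block $k$, and exceeding $k+h$ for every flagged $P_h$. Summing the weights gives the bound in (i). Summing the block bounds gives (iii). We add all flags except those of the $V$'s to $\mathcal E$.

For (iv), bisect the block repeatedly and record the results. At each bisection every nonzero $P_h$ splits binomially. The gamma variable then splits by an independent beta variable, whose parameters are the values of $S$ for the two halves. The means required are sums of polynomials of degree $2h$ over intervals of integers. These take a number of operations polynomial in $h$, and only $h\le C(k+1)\vee J'$ occur. ∎

**Lemma 5.** *Let $Q_j$ be $m$ plus the number of founders, innovations and lineages in stage $j$. Then $\|Q_j\|_{L^q}\le C_q\,mj$.*

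*Proof.* Minkowski's inequality gives $\|\tau_{r,n}\|_{L^q}\le C_q/n$. So the number of founders and $2^{-j}L_r(j)$ have bounded moments of all orders. The number of marks among the first $n$ balls is dominated by $1+\mathrm{Poisson}(\theta\log n)$. It remains to bound the moments of the number $M$ of lineages descending from one innovation, given the births and marks.

Let $M_u$ be one plus the number created within time $u$. It jumps at rate at most $\theta M_u/2$, by amounts with uniformly bounded moments. Hence $M_u^q$ has drift at most $C_qM_u^q$, and $\mathbb EM^q\le C_qe^{C_qT}$.

Under (A3), explore the lineages one at a time instead. The number waiting to be explored has increments with bounded conditional moments, and with conditional means at most $-c$. Burkholder's inequality gives $\mathbb P(M>n)\le C_qn^{-q/2}$ for all $q\geq2$, whatever the horizon. ∎

**Proof of Proposition 3.** *Regularity.* We have $\mathbb E\tau_{r,n}=2/n+O(n^{-2})$ and $\operatorname{Var}\tau_{r,n}=O(n^{-3})$. By Chebyshev's inequality, $L_r(j)\notin[2^j,2^{j+2}]$ with probability $O(2^{-j})$.

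Suppose a lineage of stage $j$ merges into a ball outside that stage. It does so at a site of $F$ during a slice $(t_l-2^{-j},t_l)$. It must have started within the slice, since otherwise it would have been stopped at $t_l$. No innovation of stage $j$ is born in a slice, so some lineage of stage $j$ was replaced there. The replacement clock of a lineage has density at most $\theta/2$, and the slices have total length $p2^{-j}$. This event therefore has probability at most $\theta p2^{-j}\mathbb EQ_j$, and Lemma 5 gives the first assertion.

*Centrality.* Suppose $L=L_r(j)\in[2^j,2^{j+2}]$. For $y\in B_j$,

$$|A_{rc}(L)-Ly_{rc}|\le|A_{rc}(L)-LZ_{rc}(L)|+2^{j+2}R_r(2^j)+1 .$$

Given $\mathcal E$, the first term has second moment at most $L/4$, by Lemma 2. The second has mean at most $4\theta$, by (3). So the second condition in (4) fails with probability at most $Cm2^{-j/10}$. The first condition holds if all $Y_{rc}\ge2^{1-j/20}$. By the Borel–Cantelli lemma, $N<\infty$ almost surely on the event that all coordinates of $Y$ are positive.

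Now assume (A2), and fix $r$, $c$ and $n\geq2$. Outside an event of probability $Cn^{-\delta}$, all of the following hold:

- there are at most $n$ founders;
- some ball in $(n,n^2]$ is marked and has the constant rule $c$ (ball $k$ does so independently, with probability at least $\delta/k$);
- the first such ball has $V\ge n^{-4}$;
- $R_r(n)\le1/2$.

Then $Y_{rc}\ge n^{-4}/2$. Thus $\mathbb P(Y_{rc}<u)\le Cu^{\delta/4}$. With Proposition 2(i) we obtain $\mathbb P(N>j)\le Cm^22^{-cj}$ for $j\ge N_0$.

*Halting.* Attempt $k$ succeeds if $k\ge J'$, stage $k$ is regular, $N\le k/8$, and every $s_c(Y_r)$ with $c<d$ is more than $2\rho_k$ away from both

- the grid $U_0+4^{-\lfloor k/8\rfloor}\mathbb Z$, and
- the variables $U$ of stage $k$ attached to $r$.

These uniform variables are independent of $Y_r$ and of the genealogy. So the distance condition fails with probability at most $C\rho_k(m2^{k/4}+\mathbb EQ_k)\le Cm2^{-k/4}$. The Borel–Cantelli lemma gives the second assertion. The third follows by adding the bounds, since $N_0=O(\log(m+1))$. ∎

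**Proof of Lemma 3.** If $A\ge1$, $0<\mu\le n$ and $n\ge3$, then

$$|\log(\mu/A)|\le2\log n\cdot|A-\mu|/\mu. \tag{9}$$

Indeed, for $A\ge\mu/2$ the left side is at most $2|A-\mu|/\mu$. For $A<\mu/2$ it is at most $\log n$, while $2|A-\mu|/\mu>1$.

Take $v\in\mathcal I$ in urn $r$. Put $n=n_v\ge2^N$ and $\zeta_v=\max_c|D_{vc}|/\sqrt n$. By Proposition 2(ii), at most $60\theta n^{1/20}\le n^{11/20}$ innovations outside stage $N$ precede $v$ in its urn. Together with (4) this gives

$$|A_{rc}(n)-ny_{rc}|\le2n^{11/20}(1+\zeta_v),\qquad ny_{rc}\ge n^{19/20}.$$

By (9), the logarithm of the factor of $v$ in (6) has modulus at most

$$4n^{-2/5}(\log n)(1+\zeta_v)\le n^{-1/3}(1+\zeta_v),$$

where we used $n\ge2^{N_0}\ge2^{180}$.

For any regular $j\ge N$, Proposition 2(ii) and the choice of $N_0$ also give

$$\sum_{v\text{ outside stage }j}n_v^{-1/3}\le2\theta m\sum_{k\ge j}2^{k/20-k/3}\le12\theta m\,2^{-17j/60}\le2^{-j/4}. \tag{10}$$

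Let $b$ and $b'$ be the sums of $n_v^{-1/3}(1+\zeta_v)$ over $\mathcal I$ and $\mathcal I'$ respectively. Then

$$|W_{j^+}-W_j|\le b'e^{b}\le2^{1-j/4}\exp\big(b+2^{j/4-1}b'\big).$$

By (10), the unnormalized weights in (7) sum to at most $2^{-N/4}+\frac12\le1$. The exponent is therefore at most $\sum_v\beta_v(1+\zeta_v)$. Jensen's inequality bounds the exponential by $e\sum_v\beta_ve^{\zeta_v}\le eG$.

Finally, $D_{vc}$ is a sum of at most $n_v$ independent centred Bernoulli variables. Hoeffding's lemma gives $\mathbb E_ye^{\pm D_{vc}/\sqrt{n_v}}\le e^{1/8}$. ∎

**Proof of Proposition 4.** Fix $\mathcal E$. Fix also a value of $N$, an assignment $\sigma_0$ of types to the balls of stage $N$, and a cell $B$, for which the stopping rule stops at $N$. For regular $j\ge N$, let *system $j$* be obtained by turning all innovations outside stage $j$ into copies. Its limits $Y^j_r$ are the values of $Z_r$ after ball $L_r(j)$.

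Let $\sigma$ assign types to the balls of stage $j$ and extend $\sigma_0$. Since $j$ is regular, the types that the readings and rules prescribe for the founders and innovations of stage $j$ are functions of $\sigma$ and $Y^j$. Let $\chi(\sigma,y)$ be the indicator that they agree with $\sigma$ when $Y^j=y$. Write $\mathcal D(A;\cdot)$ for the Dirichlet density with parameter $A$. Applying Lemma 2 to system $j$, period by period, gives

$$\mathbb P(\sigma,\ Y^j\in dy\mid\mathcal E)=\chi(\sigma,y)\prod_r\Big[\mathcal D\big(A_r(L_r(j));y_r\big)\prod_{\text{copies }n+1\le L_r(j)}\frac{A_{r,\sigma(r,n+1)}(n)}n\Big]\,dy. \tag{11}$$

If $A$ has positive entries with sum $n$, then

$$\mathcal D(A+\mathbf e_c;y)=\mathcal D(A;y)\,\frac{ny_c}{A_c}.$$

Apply this identity in (11) once for each ball outside stage $N$. The Dirichlet factor becomes $\mathcal D(\alpha_r;y_r)$. Each copy of type $c$ outside stage $N$ then contributes $y_{rc}$ in total, and each innovation outside stage $N$ contributes its factor in (6).

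Write $\chi=\chi_0\chi_1$, where $\chi_0$ checks the balls of stage $N$ and $\chi_1$ checks the remaining innovations. Since $N$ is regular, $\chi_0$ depends only on $\sigma_0$ and on the readings of stage $N$. By the definition of a cell it is constant on $B$. The factor $\chi_1$ times the product of the $y_{rc}$ over the copies is the probability of $\sigma$ in the reference system. Summing over $\sigma$, we find that on $B$

$$\mathbb P(\sigma_0,\ Y^j\in dy\mid\mathcal E)=\mathrm{const}\cdot g(y)\,\mathbb E_y[W_j]\,dy,$$

with a constant that depends on neither $j$ nor $y$.

Integrate against a continuous function supported in the interior of $B$, and let $j\to\infty$ through regular stages. By Lemma 4, the left side converges to the corresponding expectation in the original system. By Lemma 3, $\mathbb E_yW_j\to w(y)$ uniformly. Almost surely $Y$ is not on the boundary of a cell, because the cuts for $Y_r$ are made by uniform variables independent of it. The result follows. ∎

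**Proof of Proposition 5.** Call a random variable *logarithmic* if its $L^q$ norm is at most $C_q(j+\log(m+1))$ for every $q$. The variables $J'$, $\log Q_j$ and $\max_r\log(1+L_r(j))$ are logarithmic.

We use one observation repeatedly. Suppose that variables are generated in sequence, with uniformly exponential conditional tails, and that their expected number is at most $C(mj)^C$. Then a union bound shows that their maximum is logarithmic. This applies in particular to the lengths of the rejection loops. By Lemma 5 and Hölder's inequality, it suffices to bound the cost by $Q_j$ times a fixed polynomial in logarithmic variables.

*Times.* Every time that occurs is either known exactly or equals a known number minus some $\tau_{r,0}$. By Proposition 2 it can be enclosed to within $2^{-b}$ at a cost polynomial in $b+J'$. We compare two times by increasing $b$ until their enclosures separate.

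*Founders and ends of stages.* These are found by doubling and bisection in $n$, comparing $\tau_{r,n}$ with a fixed $s\ge\min(2^{-j},\eta)$. The density of $\tau_{r,n}$ is at most $\lambda_{n+1}$. So for $\varepsilon<s/2$ and any $n_0$,

$$\mathbb P\big(\min_n|\tau_{r,n}-s|<\varepsilon\big)\le\mathbb P(\tau_{r,n_0}>s/2)+2\varepsilon\sum_{n\le n_0}\lambda_n\le\frac C{n_0s}+C\varepsilon n_0^3 .$$

Taking $n_0=\lceil\varepsilon^{-1/4}\rceil$ shows that the precision $b$ needed is logarithmic. The number of Poisson points used for the marks of an urn is also logarithmic.

*Lineages.* Suppose that the $h$th lineage starts at time $u$ in period $l$. We draw three candidate ends and keep the latest.

(a) Draw its replacement time and locate it among the observation times. This gives the time at which the lineage would be replaced or stopped.

(b) If its site is in $F$, choose $k\ge J'$ with $\rho_k<t_l-u$, within a constant of the least such $k$, and put $n=2^k$. No ball beyond $n$ is born before $u$. Step back by an exponential time of rate $n$, and choose a ball uniformly from $1,\dots,n$. If that ball was born before the current time, it is the candidate. Otherwise it and all later balls are absent from then on, so we replace $n$ by its index minus one and repeat. We give up when $n=0$ or the time in (a) is passed. Each round at least halves $n$ with probability at least $1/2$, so the number of rounds is at most $Ck$ plus a variable with an exponential tail.

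(c) When the $h'$th lineage was generated, we enlarged its life interval by at most $h'^{-2}$ to have dyadic endpoints. We split the result into dyadic intervals of length at most one and stored them in binary trees belonging to its site. Each node records the intervals stored there and the total stored length below it. The trees let us invert the integrated number of covering intervals, and choose a covering interval uniformly, at a cost polynomial in their depth per unit of time searched. Start at a dyadic time in $[u,u+1/h]$ and generate, backwards down to the time in (a), points at rate 1 for each covering interval. Discard points above $u$ or outside the true life interval of the chosen lineage. The first remaining point is the candidate. The number of discarded points is dominated by a $\mathrm{Poisson}(3)$ variable.

Steps (b) and (c) are Poisson thinnings, so the lineage has the law prescribed in Section 2.2.

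Each comparison in (a)–(c) involves a newly drawn time. Given all birth times and all earlier draws, its density is at most $\theta/2$, $n$ or $h$ respectively. The precision needed therefore exceeds the logarithm of that bound by a variable with an exponential tail. In particular the precision needed in (a) is logarithmic. Now $u$ is either the birth time of an innovation of stage $j$, in which case $t_l-u\ge2^{-j}$, or a replacement time already located in (a). So the maximum of $k$ in (b) is logarithmic, and hence so is the precision needed in (b) and (c). The lengths of time searched have exponential tails.

*Typing.* There are at most $C(Q_j+mj)$ runs. We evaluate types recursively and store each result, so that each run, rule and merger is processed once. Sites, runs and revealed balls are kept in balanced search trees. The cells, the conditions (4) for all stages up to $j$, and the quantities (6) and (7) require $O(j)$ further passes through these data. ∎

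**Proof of Theorem 1.** Regard the whole urn system as realized in advance, with the algorithm uncovering parts of it. By Propositions 1 and 3, Algorithm 1 halts almost surely under (A2), and also under the hypothesis of (iii).

The later steps use only $\mathcal E$, the types of stage $N$, the cell $B_N$ and fresh randomness. Given the whole urn system, the proposals are therefore independent, and $y$ is accepted with probability $g(y)w(y)/(3g(y^*))\geq1/12$. By Proposition 4, the output is a draw from the conditional law of $Y$ given $\mathcal H_N$. It thus has the law of $Y$, which is the required law by Proposition 1. This proves exactness, including (iii).

Assume (A2). Let $M$ be the number of proposals, and let $j^*$ be the last stage generated. We have $j^*\le j$ provided that $k^*\le j/2$, that every stage drawn in line 1 of Algorithm 2 is less than $N+j/2$, and that stage $j$ is regular. Since $\mathbb EM\le12$, Proposition 3 gives $\mathbb P(j^*>j)\le Cm^C2^{-cj}$.

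The total cost is at most $C(1+M)\sum_{j\le j^*}\mathcal C_j$, and $M$ has a geometric tail. By Hölder's inequality and Proposition 5,

$$\|\mathcal C\|_{L^q}\le C_q\,m\sum_{j\geq1}\big(j+\log(m+1)\big)^{\kappa'}\min\big(1,Cm^C2^{-cj}\big)^{1/(3q)}\le C_q\,m\,(\log(m+1))^{\kappa'+1}.$$

This proves (i). The horizon entered only through Lemma 5, whose bound under (A3) does not involve $T$ and also holds when $t_0=-\infty$. With Lemma 1 this proves (ii). ∎

**Proof of Proposition 6.** It suffices to treat one site. By compactness there are $\varepsilon>0$ and $b$ such that $f_c:=\gamma_{ic}+bx_{ic}\ge4\varepsilon$ for all $c$. Then $\gamma_i=\sum_cf_c(\mathbf e_c-x_i)$.

By an *estimator* of a function of $x$ we mean a randomized function of the types of sampled individuals that has this function as its mean, and whose sample size has all moments. We claim that $f_c$ has an estimator $\psi_c$ with values in some interval $[\varepsilon,b']$.

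Granting the claim, choose $c$ uniformly and return it with probability $\psi_c/b'$. Otherwise return a fresh sample from site $i$. At rate $db'$ this rule produces the drift $\gamma_i$. With probability $\varepsilon/(db')$ it can return $c$ without sampling anyone. So (A1) and (A2) hold.

To prove the claim, first consider $e^{\mathrm i\lambda\cdot x}$. Write $|\lambda|$ for the $\ell^1$ norm and put $\mu=1+|\lambda|^2$. One sampled individual gives an estimator $\xi$ of $\lambda\cdot x$ with $|\xi|\le|\lambda|$. If $M\sim\mathrm{Poisson}(\mu)$, then $\prod_{k\le M}(1+\mathrm i\xi_k/\mu)$ has mean $e^{\mathrm i\lambda\cdot x}$. This is the Poisson estimator (see Beskos et al., 2006). Its modulus is at most $z^M$, where $z=(1+|\lambda|^2/\mu^2)^{1/2}$. Drawing $M$ from $\mathrm{Poisson}(\mu z)$ instead and reweighting gives an estimator bounded by $e^{\mu(z-1)}\le\sqrt e$.

Extend $f_c$ to a smooth periodic function. Its Fourier coefficients decay faster than any power. Truncate the Fourier series, and then truncate the Taylor series of the retained terms. This writes $f_c$ as a polynomial $P$ plus a remainder. Choosing a term of the remainder with probability proportional to its bound, rescaling, and taking the real part gives an estimator of the remainder. If the truncations are long enough, this estimator is bounded by $\varepsilon$, and then $P\ge3\varepsilon$.

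The symmetric unbiased estimator of $P$ from $n$ individuals at each relevant site differs by $O(1/n)$, uniformly, from $P$ evaluated at the empirical frequencies. For large $n$ it is therefore at least $2\varepsilon$. The sum of the two estimators is the required $\psi_c$. ∎
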